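# The Width Hierarchy of the Flow-induced Function Spaces and Its Limit in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow-induced function space of E, Ma and Wu consists of the outputs of infinitely deep residual networks whose state has $D$ channels. Since layers and neurons are unlimited, one might expect $D$ to stop mattering once it is somewhat larger than the input dimension $d$. We show that this happens only for $d=1$. For all $d\ge2$ and $D\ge d+1$, some convex function is produced by a flow with $D+1$ channels, but by no flow with $D$ channels and no finite ensemble of such flows. For $d=2$ we also identify the limit of the flow-induced norms as $D\to\infty$, up to logarithms. On every set of $n$ data points, it is within a factor $O(\log^2 n)$ of a difference-of-convex norm, which a linear program computes.

## 1 Introduction

An old question in approximation theory asks how many variables the building blocks of a composition must have. For continuous blocks, Kolmogorov and Arnold showed that two suffice. For blocks of a fixed smoothness, Vitushkin showed that no fixed number does; see [16] for the history.

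Residual networks raise a question of the same kind. The flow-induced space of [4] is obtained by composing infinitely many near-identity maps of $\mathbb R^D$, each given by an infinitely wide two-layer network. The width $D$ is fixed throughout that work. Already $D=d+2$ captures the Barron space, and hence all sufficiently smooth functions. With arbitrary vector fields this width would capture every function $f$, through the equation $\dot y=f(x)$. The notation of [5] records a dependence on $D$, but to our knowledge the following question has not been studied.

> For a fixed input dimension, do the flow-induced spaces stop growing with $D$? If not, what do they grow towards?

The main purpose of this paper is to answer the first part in all dimensions, and the second part in the plane up to logarithms.

1. If $d=1$, the spaces stabilize at the Barron space. If $d\ge2$, every additional channel strictly enlarges the space.
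2. If $d=2$, the limiting norm measures, up to a squared logarithm, the cost of writing a function as a difference of convex Lipschitz functions.

Known lower bounds on the width of flows and residual networks concern topological obstructions and universal approximation [3, 9, 17]. They say nothing about exact representation beyond the universal width. Closer to our method are the structure theorems for singular sets of Barron functions [6, 11] and the recovery of finite networks from their creases [12]. The creases of a flow can be curved, so we use the dimension of the family they form.

For the second result, the closest work is [13]. It bounds a difference-of-convex seminorm by the path norm of a finite ReLU network and gives a linear programming description of that seminorm. We prove a converse in the plane. For $d=1$, deep and shallow path norms are known to be equivalent [10].

Section 2 treats the hierarchy and Section 3 its limit.

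**Notations.** Let $X=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. Absolute values, powers, maxima, and positive and negative parts of matrices are taken entrywise. For an affine function $L(x)=v\cdot x+c$, let $\|L\|=\|v\|_1+|c|$.

On a unit cube, $\mathcal C(Q)$ denotes the set of suprema of affine functions with $\|L\|\le Q$. Equivalently, at every point such a function is touched from below by an affine function with $\|L\|\le Q$. The set $\mathcal C(Q)$ is convex and is closed under maxima and pointwise limits. Also, $\mathcal C(Q)+\mathcal C(Q')\subset\mathcal C(Q+Q')$. We define
$$\|f\|_{DC}=\min\{Q:\ f=g-h,\ g,h\in\mathcal C(Q)\}.$$
Constants $C$ may depend on $D$ in Section 2. In Section 3 they are absolute.

## 2 The width hierarchy

We first state the results. Their proofs are collected in Section 2.3.

### 2.1 Definition of the spaces

A flow of width $D\ge d+1$ and its output are given by
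$$z(x,0)=(x,1,0,\dots,0),\qquad \dot z=\mathbb E_{(U,W)\sim\rho_t}U\sigma(Wz),\qquad f(x)=\alpha^Tz(x,1),\tag{1}$$
where $U\in\mathbb R^{D\times m}$, $W\in\mathbb R^{m\times D}$, and $\rho_t$ is measurable in $t$. The constant channel supplies biases, as in the proof of [4, Proposition 9]. The flow-induced norm is
$$\|f\|_{\mathcal D^D_p}=\inf|\alpha|^TN_p(1),\qquad \dot N_p=\big(\mathbb E_{\rho_t}(|U||W|)^p\big)^{1/p}N_p,\quad N_p(0)=(1,\dots,1)^T.$$
The infimum is over all representations (1) for which the coefficient of this linear equation is integrable in $t$.

The *total weight* $T$ of a flow is the time integral of the sum of the entries of $\mathbb E_{\rho_t}|U||W|$. Note that $T\le\|N_p(1)\|_1-D$. Let $\mathbb S$ be the $\ell^1$ unit sphere of $\mathbb R^D$. After normalizing the neurons and changing time, (1) becomes
$$\dot z=\int_{\mathbb S\times\mathbb S}u\,\sigma(w\cdot z)\,\pi_t(du,dw),\tag{2}$$
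where the measures $\pi_t$ have mass at most $T+1$. Conversely, every such equation is of the form (1) with bounded parameters. The set of functions of finite norm therefore depends on neither $p$ nor $m$. We denote it by $\mathcal D^D$. Clearly $\mathcal D^D\subset\mathcal D^{D+1}$.

The following proposition adapts to flows the bound of [13] and the univariate saturation of [10].

**Proposition 1.** *We have $\|f\|_{DC}\le\|f\|_{\mathcal D_p^D}$ for all $d$, $D$ and $p$. If $d=1$, then $\mathcal D^D$ is the Barron space for every $D\ge3$.*

### 2.2 The separation theorem

**Theorem 2.** *Let $d\ge2$ and $D\ge d+1$. There is a convex function $f\in\mathcal D^{D+1}\setminus\mathcal D^D$. Moreover, $f$ cannot be written as $\Phi(f_1,\dots,f_K)$, where $K$ is finite, $f_1,\dots,f_K\in\mathcal D^D$, and $\Phi$ is a $C^2$ function or a finite ReLU network.*

Thus no finite number of parallel narrow flows can replace the missing channel. The theorem also restricts approximation.

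**Proposition 3.** *Let $f$ be as in Theorem 2. If flows of width $D$, with output vectors $\alpha_j$ and total weights $T_j$, have outputs converging pointwise to $f$, then $\|\alpha_j\|_1+T_j\to\infty$.*

**Remark 1.** It follows that the norms $\tilde{\mathcal D}_p$ and $\hat{\mathcal D}_p$, which control the approximation and estimation errors in [4], diverge along any such sequence. We do not claim this for $|\alpha|^TN_p(1)$ alone, which does not control $T$.

The idea behind Theorem 2 is a dimension count. A flow creates singular second derivatives only along the creases $\{w\cdot z(\cdot,t)=0\}$. These are indexed by $(t,w)\in[0,1]\times\mathbb S$, a set of dimension $D$. We build a function whose singularities use $D+1$ parameters. The main difficulty is that one crease of the narrow flow might follow many of ours, each for a short distance. A random construction excludes this for all narrow flows at once.

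### 2.3 Proofs

#### 2.3.1 Proof of Proposition 1

**Lemma 1.** *Let $z$ solve the differential equation in (1), with initial components in $\mathcal C(Q)$, and write $N=N_1$. Then $z=z^+-z^-$, where for $s\le t$ the $j$-th components satisfy*
$$z_j^\pm(\cdot,t)\in\mathcal C\big(Q\,N(t)_j\big),\qquad z_j^\pm(\cdot,t)-z_j^\pm(\cdot,s)\in\mathcal C\big(Q\,(N(t)-N(s))_j\big).$$

**Proof of Lemma 1.** Put $A=W_+z^++W_-z^-$ and $B=W_+z^-+W_-z^+$. Starting from $(z(\cdot,0),0)$, solve
$$\dot z^+=\mathbb E_{\rho_t}[U_+\max(A,B)+U_-B],\qquad \dot z^-=\mathbb E_{\rho_t}[U_+B+U_-\max(A,B)].$$
Since $\max(A,B)-B=\sigma(W(z^+-z^-))$, the difference $z^+-z^-$ equals $z$. If a Picard iterate has the first asserted property, then the $j$-th components of both right-hand sides lie in $\mathcal C(Q\dot N(t)_j)$. The next iterate therefore has both properties, and so does the limit. ∎

Now $f=(\alpha_+\cdot z^++\alpha_-\cdot z^-)-(\alpha_+\cdot z^-+\alpha_-\cdot z^+)$ at $t=1$. Both terms lie in $\mathcal C(|\alpha|^TN_1(1))$, and $N_1\le N_p$. This proves the inequality.

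A convex Lipschitz function on $[0,1]$ equals $g(0)+g'(0+)x+\int_{(0,1)}\sigma(x-c)\,g''(dc)$, so it is a Barron function. The reverse inclusion for $D\ge3$ is [4, Proposition 9]. ∎

#### 2.3.2 Proof of Theorem 2

We restrict all functions to the surface
$$\iota(a,b)=(a,b,a^2,\dots,a^{d-1}),\qquad (a,b)\in[0,1]^2.$$
For $d=2$, $\iota$ is the identity. For a function $\gamma$ on $[0,1]$ and a planar Borel set $E$, we write $|\gamma\cap E|$ for the Lebesgue measure of $\{a:(a,\gamma(a))\in E\}$.

**The creases of a narrow flow.** A *crease point* of $G$ is a point of $[0,1]\times(0,1)$ at which $G=0$ and at least one of the one-sided derivatives $\partial_b^\pm G$ is nonzero. Call a pair $(I,I')$ of compact intervals *admissible* if they have rational endpoints, the same length $|I|>0$, and distance at least $2|I|$.

The next lemma is a uniform version of the implicit function theorem for differences of convex functions; compare [15].

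**Lemma 2.** *Each admissible pair assigns to $g,h\in\mathcal C(M)$ a Lipschitz function $\gamma[g,h]$ on $[0,1]$ such that, with $C=C(M,I,I')$,*
$$\operatorname{Var}(\gamma[g,h]')\le C,\qquad \|\gamma[g,h]-\gamma[\tilde g,\tilde h]\|_\infty\le C\big(\|g-\tilde g\|_\infty+\|h-\tilde h\|_\infty\big).$$
*Every crease point of $g-h$ lies on the graph of $\gamma[g,h]$ for some admissible pair.*

**Proof of Lemma 2.** For $a\in[0,1]$ and $b\in\mathbb R$, let
$$g^I(a,b)=\min_{b'\in[0,1]}\Big[g(a,b')+\max_{v\in I}v(b-b')\Big].$$
This function is jointly convex and $M$-Lipschitz in $a$, and its slopes in $b$ lie in $I$. The map $g\mapsto g^I$ is 1-Lipschitz in the uniform norm. Moreover, $g^I=g$ at every point where $g(a,\cdot)$ has a subgradient in $I$.

The function $H=g^I-h^{I'}$ is monotone in $b$, with slopes of absolute value at least $2|I|$. Let $\gamma(a)$ be its zero. Then $\gamma$ is Lipschitz both in $a$ and in $(g,h)$. At a crease point of $g-h$, the functions $g(a,\cdot)$ and $h(a,\cdot)$ have two different subgradients. Any admissible pair containing them gives $H=0$ at that point.

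It remains to bound the variation. Let $v,v'$ be the midpoints of $I,I'$, and set
$$\Psi=g^I+h^{I'}-(v+v')b,\qquad \chi(a)=\Psi(a,\gamma(a)).$$
The functions $\Psi\pm H$ are convex, and $|\partial_b\Psi|\le|I|$. With $a_0=(a_1+a_2)/2$ and $\bar b=(\gamma(a_1)+\gamma(a_2))/2$, we obtain
$$\frac{\chi(a_1)+\chi(a_2)}2\ge\Psi(a_0,\bar b)+|H(a_0,\bar b)|\ge\chi(a_0)+|I|\,|\bar b-\gamma(a_0)|.$$
Hence $\chi\pm|I|\gamma$ are convex. Their Lipschitz constants are at most $C$, so $\operatorname{Var}(\gamma')\le C$. ∎

Let $\mathcal T_M$ be the set of paths $(g_t)_{t\in[0,1]}$ of functions on the square with $g_t\in\mathcal C(M)$ and $g_t-g_s\in\mathcal C(M(t-s))$ for $s\le t$. A *type* is a triple $(M,I,I')$ with $M\in\mathbb N$ and $(I,I')$ admissible. A *family* of this type is a set
$$\Gamma=\big\{\gamma[\,w_+\cdot z_t^++w_-\cdot z_t^-,\ w_+\cdot z_t^-+w_-\cdot z_t^+\,]:\ (t,w)\in[0,1]\times\mathbb S\big\},$$
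where $z^+,z^-\in(\mathcal T_M)^D$.

The components of $\iota$ are convex and Lipschitz. By Lemmas 1 and 2, every flow (2) of width $D$ therefore has countably many families that cover its creases: the crease points of each $w\cdot z(\iota(\cdot),t)$ lie on countably many of their curves.

**Lemma 3.** *Fix a type and let $0<r<1/2$. Put $\mathcal N(r)=\exp(Cr^{-1}\log^2(1/r))$, with $C$ depending on the type.*

*(i) The set $\mathcal T_M$ has a uniform $r$-net of size at most $\mathcal N(r)$.*

*(ii) There is a list of at most $\mathcal N(r)$ "codebooks", each consisting of at most $Cr^{-D}$ functions, such that every family of this type lies in the uniform $r$-neighborhood of one codebook.*

**Proof of Lemma 3.** By Bronshtein's theorem [2], the convex functions on $[0,1]^2$ that are bounded by 1 and 1-Lipschitz have uniform $\varepsilon$-entropy at most $C/\varepsilon$. So $\mathcal C(Q)$ has entropy at most $CQ/\varepsilon$.

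Let $k$ be minimal with $2^{-k}M\le r$. Approximate, within $r/(k+2)$, both $g_0$ and the increment of $g$ over each dyadic interval of length $2^{-j}$, $0\le j\le k$. Level $j$ contributes entropy at most $2^j\cdot CM2^{-j}(k+2)/r$. Up to an error $r$, every $g_t$ is the sum of $g_0$ and at most $k+1$ increments. Rescaling $r$ proves (i), and the net can be taken inside $\mathcal T_M$.

For (ii), use (i) on each of the $2D$ paths, take a net of the $D$-dimensional set $[0,1]\times\mathbb S$, and apply Lemma 2. ∎

For a function $G$ on the square with $\|G\|_{DC}<\infty$, define a measure on $[0,1]\times(0,1)$ by
$$\mathfrak m_G(E)=\int_0^1|\partial_b^2G(a,\cdot)|(E_a)\,da,$$
where $E_a$ is the vertical section of $E$. Call a probability measure $\nu$ *invisible* if, for each family $\Gamma$ of each type, there is a Borel set $E$ with $\nu(E)=1$ and $|\gamma\cap E|=0$ for all $\gamma\in\Gamma$.

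**Lemma 4.** *If $\nu$ is invisible and $f=\Phi(f_1,\dots,f_K)$, with $\Phi$ and the $f_j$ as in Theorem 2, then $\mathfrak m_{f\circ\iota}\perp\nu$.*

**Proof of Lemma 4.** Suppose that $E$ contains no crease point of $G$ on almost every vertical line. We claim that
$$\mathfrak m_{\sigma(G)}(E)\le\mathfrak m_G(E).\tag{3}$$
Fix such a line. On the open set $\{G\ne0\}$ we have $|\partial_b^2\sigma(G)|\le|\partial_b^2G|$. At every other point of $E_a$, the function $\psi=\partial_b\sigma(G)$ has limit zero. For $\lambda\ne0$, the indicator of $\{\psi>\lambda\}$ is then locally constant near these points. The coarea formula $|\partial_b\psi|=\int|\partial_b1_{\{\psi>\lambda\}}|\,d\lambda$ [1, Theorem 3.40] shows that they carry no mass. This proves (3).

Take a flow (2) of width $D$, restricted to the surface. Let $E$ be the intersection of the sets belonging to its countably many families, so that $\nu(E)=1$. The function $\mu(t)=\sum_j\mathfrak m_{z_j(\cdot,t)}(E)$ is Lipschitz by Lemma 1. It vanishes at $t=0$, because the initial state is affine in $b$. By (2) and (3),
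$$\mu(t)\le(T+1)\int_0^t\mu(s)\,ds.$$
Thus $\mu\equiv0$, which proves the lemma for members of $\mathcal D^D$.

The property $\mathfrak m_G\perp\nu$ is preserved by affine combinations. It is also preserved by $\sigma$: if $G=g-h$, the constant paths $z_1^+=g$ and $z_1^-=h$ give families covering the creases of $G$, and (3) applies. This settles ReLU networks $\Phi$.

For $\Phi\in C^2$, the product rule on vertical lines gives
$$\mathfrak m_{f\circ\iota}\le C\Big(\sum_j\mathfrak m_{f_j\circ\iota}+\mathrm{Leb}\Big).$$
Every horizontal line in the open square is a crease at $t=0$. By Fubini's theorem, the set $E$ above is Lebesgue null, and the claim follows. ∎

**A class of flows of width $D+1$.** Let $\beta=1/(8(D+1))$. A *control* is a pair $\omega=(c,\vartheta)$, where $c:[0,1]\to[\beta,2\beta]^D$ is Borel and $\vartheta:[0,1]\to[0,1]$ is nondecreasing. With the $L^1$ distance, the controls form a complete metric space. We write $c_*$ for the last component of $c$. On the square, define
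$$
\begin{aligned}
F_s&=\int_0^s\sigma(G_{s'})\,ds',\qquad y_s=a^{D-1}+\vartheta(s)a^D+F_s,\\
G_s&=b-\tfrac12+c(s)\cdot(1,a,\dots,a^{D-2},y_s).
\end{aligned}\tag{4}
$$

**Lemma 5.** *There is $M_0=M_0(D)$ such that the following hold for every control.*

*(i) $F_1=f_\omega\circ\iota$ for a convex function $f_\omega\in\mathcal D^{D+1}$.*

*(ii) $G_s\in\mathcal C(M_0)$. Its zero set is the graph of a Lipschitz function $\phi_s:[0,1]\to[\frac14,\frac12]$ with $\operatorname{Var}(\phi_s')\le2M_0$, and*
$$|b-\phi_s(a)|\le|G_s(a,b)|\le M_0|b-\phi_s(a)|.\tag{5}$$

*(iii) The probability measure $\nu_\omega(E)=\int_0^1|\phi_s\cap E|\,ds$ satisfies $\nu_\omega\le\mathfrak m_{F_1}$ and depends weakly continuously on $\omega$.*

**Proof of Lemma 5.** Extend (4) to $X$ as follows. Replace $b$ by $x_2$, replace $a^j$ by $x_{j+1}$ for $2\le j\le d-1$, and replace every other $a^j$ by $x_1^j$. Let $f_\omega$ be the resulting $F_1$. It is convex by Picard iteration, since $c$ and $\vartheta$ are nonnegative.

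For $j\ge2$ we have $x_1^j=j(j-1)\int_0^1\lambda^{j-2}\sigma(x_1-\lambda)\,d\lambda$. A flow of width $D+1$ can therefore load $x_1^d,\dots,x_1^{D-1}$ into its $D-d$ empty channels. Call the last channel $y$.

Complete the graph of $\vartheta$ by vertical segments to a path from $(0,0)$ to $(1,1)$. Let $(S(t),\Theta(t))$ be a monotone Lipschitz parametrization of this path. Keep the other channels fixed and run
$$\dot y=\dot\Theta\,a^D+\dot S\,\sigma\big(b-\tfrac12+c(S)\cdot(1,a,\dots,a^{D-2},y)\big),$$
with the replacements above. We have $\Theta=\vartheta(S)$ at almost every time with $\dot S>0$, so the solution is $y=a^{D-1}+\Theta a^D+F_S$. Finally, subtract $x_1^{D-1}+x_1^D$. This proves (i).

Picard iteration in (4) also shows that $G_s\in\mathcal C(M_0)$ and that $F_s$ is nondecreasing in $b$. Thus $\partial_bG_s\ge1$. For $b\le\frac14$, the choice of $\beta$ gives $F_s=0$ and $G_s\le0$. For $b\ge\frac12$, we have $G_s>0$. This yields $\phi_s$ and (5). The function $\phi_s$ is $M_0$-Lipschitz, and it is concave because $\{G_s\le0\}$ is convex. This proves (ii).

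The function $\sigma(G_s(a,\cdot))$ is convex, and its derivative jumps by at least 1 at $\phi_s(a)$. Integrating gives $\nu_\omega\le\mathfrak m_{F_1}$. By Gronwall's inequality and (5), two controls satisfy $\int_0^1\|\phi_s-\tilde\phi_s\|_\infty\,ds\le C\|\omega-\tilde\omega\|_{L^1}$. This proves (iii). ∎

By Lemmas 4 and 5, it suffices to find a control for which $\nu_\omega$ is invisible.

**Refining a step.** On an interval where the control is constant, $\partial_sG_s=c_*\sigma(G_s)$. The crease $\phi_s$ therefore does not move. Moreover, $F$ increases by a positive constant times $\sigma(G)$, where $G$ is the value of $G_s$ at the start of the interval.

**Lemma 6.** *Fix a type and $\kappa\in(0,1)$. Consider one step of a piecewise constant control, with value $(c,\vartheta)$. Assume that $c\in(\beta,2\beta)^D$ and that $\vartheta$ is smaller than 1 and than all later values.*

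*For every sufficiently small $\delta>0$, the step can be divided into some number $n$ of equal steps, with values within $\delta$ of $(c,\vartheta)$ in each coordinate, whose creases $\phi_1,\dots,\phi_n$ have the following property. There is a finite collection of open subsets of $(0,1)^2$ that contains, for every family $\Gamma$ of the given type, a set $O$ with*
$$\frac1n\sum_{i=1}^n|\phi_i\cap O|\ge1-3\kappa,\qquad \sup_{\gamma\in\Gamma}|\gamma\cap O|\le(6D+3)\kappa.$$

**Proof of Lemma 6.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]^D$. Give the $i$-th new step the value
$$\theta_i=(c^i,\vartheta_i)=(c+\delta^2\xi_i,\ \vartheta+\delta i/n)\in\mathbb R^{D+1}.$$
For small $\delta$ this defines a control. Let $y_i,G_i$ be the functions (4) at the start of the $i$-th new step. Let $y,G,\phi$ be those at the start of the original step.

*Step 1: close creases have close parameters.* By induction over the earlier steps, $y$ agrees at every point with one of finitely many expressions $\lambda b+P(a)$. Here $\lambda\ge0$, and $P$ is a polynomial whose coefficient of $a^{D-1}$ is at least 1. On the crease, the equation $G=0$ then gives
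$$(1+\lambda c_*)y=P(a)+(\text{a polynomial of degree at most }D-2).$$
Consequently, if
$$V(a)=\big(1,a,\dots,a^{D-2},\,y(a,\phi(a)),\,c_*a^D\big),$$
then $e\cdot V$ has finitely many zeros for every unit vector $e\in\mathbb R^{D+1}$. By compactness of the sphere, there is $\tau>0$ such that
$$\big|\{a:|e\cdot V(a)|\le2\tau\}\big|<\kappa^2/2\quad\text{for all unit vectors }e.\tag{6}$$

Let $j<i$, and evaluate all functions at the point $(a,\phi_i(a))$. During the new steps before the $i$-th, we have $y_s\le y_i$ and $\|c(s)-c^i\|_\infty\le\delta^2$. Hence $G_s\le G_i+C\delta^2=C\delta^2$ at this point. The time between the starts of steps $j$ and $i$ is at most $(\vartheta_i-\vartheta_j)/\delta$. Therefore
$$y_i=y+O(\delta),\qquad y_i-y_j=(\vartheta_i-\vartheta_j)\big(a^D+O(\delta)\big).$$
The first relation and (5) give $|\phi_i(a)-\phi(a)|\le C\delta$. It follows that
$$-G_j=G_i-G_j=(\theta_i-\theta_j)\cdot V(a)+O(\delta|\theta_i-\theta_j|),$$
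uniformly in $n$ and in the $\xi_i$. Take $\delta$ so small that the error is at most $\tau|\theta_i-\theta_j|$. By (5) and (6), for every $\varepsilon>0$,
$$\big|\{|\phi_i-\phi_j|\le4\varepsilon\}\big|\ge\kappa^2/2\quad\Longrightarrow\quad|\theta_i-\theta_j|\le4M_0\varepsilon/\tau.\tag{7}$$
From now on, constants may depend on the type, $\kappa$, $\tau$ and $\delta$, but not on $\varepsilon$ or $n$.

*Step 2: few creases share a long piece with the family.* Fix any continuous function $\gamma$. Consider the indices $i$ for which $\{|\gamma-\phi_i|\le2\varepsilon\}$ has measure greater than $\kappa$. By the Cauchy–Schwarz inequality, among any $\lceil2/\kappa\rceil$ subsets of $[0,1]$ of such measure, two intersect in measure at least $\kappa^2/2$. By (7), the corresponding $\theta_i$ are thus covered by $\lceil2/\kappa\rceil$ balls of radius $C\varepsilon$.

Fix $\varepsilon$ and let $n\to\infty$. With probability tending to one, every cube of the grid $\varepsilon\mathbb Z^{D+1}$ contains at most $C\varepsilon^{D+1}n$ of the $\theta_i$. On this event, each $\gamma$ accounts for at most $C\varepsilon^{D+1}n$ indices. Every family $\Gamma$ has an $\varepsilon$-net of size $C\varepsilon^{-D}$. Hence the set
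$$B_1=\big\{i:\ |\{|\gamma-\phi_i|\le\varepsilon\}|>\kappa\text{ for some }\gamma\in\Gamma\big\}$$
has at most $C\varepsilon n$ elements, for all $\Gamma$ simultaneously. We fix $\varepsilon$ so that $C\varepsilon\le\kappa$.

*Step 3: short pieces do not add up.* For a large integer $q$, set
$$n=q^7,\qquad r=q^{-6},\qquad \ell=q^{-4},\qquad k=6D+1,$$
and divide $[0,1]$ into intervals $J$ of length $\ell$.

The functions $y_i$ are random. However, by Lemma 5(ii), they are the values at times $i/n$ of a path in $\mathcal T_{M_1}$, where $M_1$ depends only on $D$. Fix an element $\tilde y$ of a deterministic $r$-net of $\mathcal T_{M_1}$ and a codebook $\tilde\Gamma$, both from Lemma 3.

For $\tilde\gamma\in\tilde\Gamma$, let $Z_i(\tilde\gamma)$ be the total length of those $J$ for which both endpoints $a$ satisfy $\tilde\gamma(a)\in[0,1]$ and
$$\Big|\tilde\gamma(a)-\tfrac12+c^i\cdot\big(1,a,\dots,a^{D-2},\tilde y_{i/n}(a,\tilde\gamma(a))\big)\Big|\le(6M_0+1)r.\tag{8}$$
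The variable $Z_i(\tilde\gamma)$ depends only on $\xi_i$. Since $D\ge3$, the first two coordinates of $c^i$ multiply $1$ and $a$. Given the other coordinates, the two conditions (8) confine these two to a parallelogram of area $Cr^2/\ell$. Thus
$$\sum_i\mathbb EZ_i(\tilde\gamma)\le Cnr^2/\ell=C/q.$$

A sum of independent $[0,1]$-valued variables with mean $\mu\le k$ exceeds $k$ with probability at most $(e\mu/k)^k$. The codebook has at most $Cq^{6D}$ elements. Therefore the event
$$\mathcal A=\Big\{\sum_i\min\{Z_i(\tilde\gamma),\kappa\}\le k\kappa\ \text{ for all }\tilde\gamma\in\tilde\Gamma\Big\}$$
has probability at least $1-C/q$, which is at least $1/2$ for large $q$.

For a product measure on $n$ coordinates, the probability of being at Hamming distance at least $h$ from $\mathcal A$ is at most $e^{-h^2/n}/\mathbb P(\mathcal A)$ [14, Proposition 2.1.1]. So, except with probability $2e^{-\kappa^2n}$, there is a set $B_2$ of at most $\kappa n$ indices such that
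$$\sum_{i\notin B_2}\min\{Z_i(\tilde\gamma),\kappa\}\le k\kappa\quad\text{for all }\tilde\gamma\in\tilde\Gamma.\tag{9}$$

There are at most $\exp(Cq^6\log^2q)$ pairs $(\tilde y,\tilde\Gamma)$, whereas $n=q^7$. For large $q$, we can thus fix $\xi_1,\dots,\xi_n$ so that the event of Step 2 holds and every pair has such a set $B_2$.

*Step 4: the open sets.* Put $\zeta=\kappa r/n$ and
$$O_{i,J}=\{(a,b):\ a\in\operatorname{int}J,\ |b-\phi_i(a)|<\zeta\}.$$
Our finite collection consists of all unions of these sets.

Call $J$ *bad* for a curve if the derivative of the curve has variation greater than $r/\ell$ in the interior of $J$. By Lemmas 2 and 5, the bad intervals of any $\phi_i$, or of any curve in a family of our type, have total length at most $C\ell^2/r=Cq^{-2}$. We take $q$ so large that this is at most $\kappa$, that $\zeta\le\varepsilon$, and that $6r<1/4$.

Given $\Gamma$, choose its codebook $\tilde\Gamma$, a net element $\tilde y$ within $r$ of the actual $(y_i)$, and the corresponding sets $B_1,B_2$. Let $O$ be the union of the $O_{i,J}$ for which $i\notin B_1\cup B_2$ and $J$ is not bad for $\phi_i$. The first inequality of the lemma follows.

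Now fix $\gamma\in\Gamma$, and choose $\tilde\gamma\in\tilde\Gamma$ within $r$ of it. The intervals that are bad for $\gamma$ contribute at most $\kappa$ to $|\gamma\cap O|$. The pairs $(i,J)$ with $|\gamma\cap O_{i,J}|\le\zeta\ell/r$ contribute at most $n\zeta/r=\kappa$ in total.

Consider any remaining pair $(i,J)$. We have $|\gamma-\phi_i|<\zeta$ at two points of $J$ more than $\zeta\ell/r$ apart, and $(\gamma-\phi_i)'$ varies by at most $2r/\ell$ on $J$. Hence $|(\gamma-\phi_i)'|\le4r/\ell$ and $|\gamma-\phi_i|\le5r$ on all of $J$. By (5), condition (8) holds at both endpoints of $J$.

For a fixed $i$, the remaining pairs therefore contribute at most $Z_i(\tilde\gamma)$. They also contribute at most $\kappa$, because $i\notin B_1$. By (9), $|\gamma\cap O|\le(k+2)\kappa$. ∎

**Proof of Theorem 2 (continued).** For a type and $\eta\in(0,1)$, let $\mathcal G$ be the set of controls $\omega$ with the following property: some finite collection of open subsets of $(0,1)^2$ contains, for every family $\Gamma$ of that type, a set $O$ with
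$$\nu_\omega(O)>1-\eta,\qquad \sup_{\gamma\in\Gamma}|\gamma\cap O|<\eta.$$
By Lemma 5(iii), $\omega\mapsto\nu_\omega(O)$ is lower semicontinuous. Since the collection is finite, $\mathcal G$ is open.

It is also dense. Piecewise constant controls whose steps all satisfy the assumptions of Lemma 6 are dense. Given one with $H$ steps, refine the steps from first to last, with $\kappa=\eta/((6D+4)H)$ and arbitrarily small $\delta$. Refining a step does not affect earlier creases. Taking unions of the open sets obtained from the $H$ steps shows that the refined control lies in $\mathcal G$.

There are countably many types. By Baire's theorem, some $\omega$ lies in $\mathcal G$ for every type and every $\eta=2^{-j}$, $j\ge1$. Given a family $\Gamma$, let $O_j$ be the corresponding open sets, and put $E=\limsup_jO_j$. Then $\nu_\omega(E)=1$. By the Borel–Cantelli lemma, $|\gamma\cap E|=0$ for every $\gamma\in\Gamma$. So $\nu_\omega$ is invisible.

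Since $\mathfrak m_{f_\omega\circ\iota}\ge\nu_\omega$, Lemma 4 shows that $f_\omega$ has no representation $\Phi(f_1,\dots,f_K)$. By Lemma 5(i), it is convex and belongs to $\mathcal D^{D+1}$. ∎

#### 2.3.3 Proof of Proposition 3

We use the compactness argument of [4, Theorem 12]. Suppose that $\|\alpha_j\|_1+T_j$ is bounded along a subsequence, and write the flows in the form (2). The trajectories are uniformly bounded and uniformly Lipschitz in $(x,t)$.

Along a further subsequence, the vectors $\alpha_j$ converge, the trajectories converge uniformly, and the measures $dt\,\pi_t^j$ converge weakly. The limiting measure has a time marginal with bounded density. We can therefore pass to the limit in the integral form of (2). This gives $f\in\mathcal D^D$, a contradiction. ∎

## 3 The limit of large width

Since the spaces never stabilize, we now study the limit of their norms. Proofs are again placed at the end of the section.

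### 3.1 The limiting norm

Fix $p$ and $m$. The quantity $\|f\|_{\mathcal D_p^D}$ is nonincreasing in $D$, and we set
$$\|f\|_*=\lim_{D\to\infty}\|f\|_{\mathcal D_p^D}.$$
By Proposition 1, $\|f\|_{DC}\le\|f\|_*$. The key to a converse is the cost of a maximum.

**Theorem 4.** *Let $d=2$ and $N\ge2$. For all affine functions $L_1,\dots,L_N$,*
$$\big\|\max_iL_i\big\|_*\le C\log^2N\,\max_i\|L_i\|.$$

**Remark 2.** A maximum can be built by adding one affine piece at a time, as in [7]. The cost of doing so is the length of a tour through the $L_i$, which is at least of order $\sqrt N$ when the slopes form a square grid. We replace the tour by a random walk and average over its moves. Only the drift of the walk then has to be paid for.

### 3.2 Interpolation and approximation theorems

Let $(x_j,y_j)_{j=1}^n$ be data with distinct $x_j\in X$. Let $Q_{\mathrm{LP}}$ be the least $Q$ for which there are affine functions $L_j,L_j'$ satisfying, for all $i$ and $j$,
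$$\|L_j\|,\|L_j'\|\le Q,\quad L_j(x_j)-L_j'(x_j)=y_j,\quad L_j(x_j)\ge L_i(x_j),\quad L_j'(x_j)\ge L_i'(x_j).$$
This is a linear program of the kind used in [13].

**Theorem 5.** *For $d=2$ and every data set of size $n\ge2$,*
$$Q_{\mathrm{LP}}\le\inf\{\|f\|_*:\ f(x_j)=y_j\text{ for all }j\}\le C\log^2n\;Q_{\mathrm{LP}}.$$

No separation or distributional assumption on the data is needed.

For $f\in C(X)$, let $e_*(f,Q)$ and $e_{DC}(f,Q)$ be the uniform distances from $f$ to the balls of radius $Q$ in the two norms.

**Theorem 6.** *For $d=2$, every $f\in C(X)$, every $Q>0$ and every integer $n\ge2$,*
$$e_{DC}(f,Q)\le e_*(f,Q),\qquad e_*(f,CQ\log^2n)\le e_{DC}(f,Q)+Q/n.$$

In particular, every convex Lipschitz function on the square is within $\varepsilon$ of a flow-induced function of norm $O(\log^2(1/\varepsilon))$.

**Remark 3.** The upper bounds use only the properties in Lemma 7 below. They therefore also hold for the least $\ell^1$ path norm of finite ReLU networks with skip connections and unrestricted depth and width. We bound the norm, and make no claim that the networks are small.

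### 3.3 Proofs

#### 3.3.1 Proof of Theorem 4

**Lemma 7.** *The functional $\|\cdot\|_*$ is a norm on $\bigcup_D\mathcal D^D$. It satisfies $\|\sigma(f)\|_*\le\|f\|_*$, and $\|L\|_*\le\|L\|$ for affine $L$.*

**Proof of Lemma 7.** Homogeneity and the bound for affine functions are immediate. Definiteness follows from Proposition 1. Flows can be run one after another, since speeding up a flow changes neither its final state nor its final $N_p$.

To obtain $\sigma(f)$, run a flow for $f$ and then accumulate $\lambda\sigma(\alpha^Tz)$ in a new channel. Its entry of $N_p$ becomes $1+\lambda|\alpha|^TN_p(1)$. Read this channel with weight $1/\lambda$ and let $\lambda\to\infty$.

To obtain $f_1+f_2$, use two blocks of channels, as in [5]. First copy $\lambda(x,1)=\lambda\sigma((x,1))$ into the second block. Its entries of $N_p$ are then at most $1+\lambda$. Run the two flows in their respective blocks, and divide the second output vector by $\lambda$. By homogeneity the output is $f_1+f_2$. The second cost has grown by a factor of at most $(1+\lambda)/\lambda$, and we again let $\lambda\to\infty$. ∎

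Assume that $\|L_i\|\le1$, and let $g=\max_iL_i$. Discard every $L_i$ that touches $g$ nowhere on $X$, and relabel the rest. For a set $R$ of indices greater than 1, write $g_R=\max_{i\in R\cup\{1\}}L_i$.

If $i\in R$, then $g_R-L_i=\sigma(g_{R\setminus\{i\}}-L_i)$. By Lemma 7, every affine function $A$ therefore satisfies
$$\|g_R-A\|_*\le\|g_{R\setminus\{i\}}-A\|_*+2\|A-L_i\|.\tag{10}$$

Let $g^*(v)=\max_{x\in X}(v\cdot x-g(x))$ and $A_v(x)=v\cdot x-g^*(v)$. The function $g^*$ is convex and 1-Lipschitz for the $\ell^1$ norm. Hence $\|A_v-A_{v'}\|\le2\|v-v'\|_1$, and $\|A_v\|\le5$ for $v\in[-1,1]^2$. Each $L_i$ equals $A_v$ for its own slope $v$.

Let $\xi_t$ be the simple random walk on $(\mathbb Z/4N\mathbb Z)^2$, started from the uniform distribution. Map the torus onto a grid of slopes in $[-1,1]^2$ by applying
$$j\mapsto\operatorname{dist}(j,4N\mathbb Z)/N-1$$
to each coordinate. Let $v_t$ be the image of $\xi_t$, and let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_t$.

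A coordinate of the drift $u_t=\mathbb E_tv_{t+1}-v_t$ vanishes unless the corresponding coordinate of $\xi_t$ is $0$ or $2N$. This has probability $1/(2N)$, and the drift coordinate then has size $1/(2N)$. Thus $\mathbb E\|u_t\|_1=1/(2N^2)$.

By Jensen's inequality,
$$\Delta_t:=\mathbb E_tg^*(v_{t+1})-g^*(v_t)\ge-\|u_t\|_1.$$
By stationarity, $\mathbb E\Delta_t=0$. Hence $\mathbb E|\Delta_t|\le2\mathbb E\|u_t\|_1$, and
$$\mathbb E\,\big\|\mathbb E_tA_{v_{t+1}}-A_{v_t}\big\|\le\frac3{2N^2}.\tag{11}$$

Assign to each $i>1$ a site of the torus whose slope is within $1/N$ of the slope of $L_i$ in the $\ell^1$ norm. Let $R_t$ be the set of indices whose sites have not been visited before time $t$. Then $g_{R_0}=g$, and $R_{t+1}$ is determined by $\xi_0,\dots,\xi_t$.

Apply (10) to each index in $R_t\setminus R_{t+1}$. Then apply the triangle inequality to the average over the four possible moves. This gives
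$$\|g_{R_t}-A_{v_t}\|_*\le\mathbb E_t\|g_{R_{t+1}}-A_{v_{t+1}}\|_*+\frac4N|R_t\setminus R_{t+1}|+\big\|\mathbb E_tA_{v_{t+1}}-A_{v_t}\big\|.$$
At a terminal time $H$, repeated use of (10) gives $\|g_{R_H}-A_{v_H}\|_*\le6+12|R_H|$. Taking expectations, summing over $t<H$, and using (11), we obtain
$$\|g\|_*\le15+12\,\mathbb E|R_H|+\frac{3H}{2N^2}.$$

On this two-dimensional torus, the expected time to hit any site from any starting point is at most $CN^2\log N$ [8, Chapter 10]. By Markov's inequality, a block of $\lceil2CN^2\log N\rceil$ steps misses a given site with probability at most $1/2$, whatever its starting point. Let $H$ be one more than the total length of $\lceil\log_2N\rceil$ such blocks. Then $\mathbb E|R_H|\le1$ and $H\le CN^2\log^2N$. ∎

#### 3.3.2 Proof of Theorem 5

Suppose that $f$ interpolates the data and has finite norm. By Proposition 1, $f=g-h$ with $g,h\in\mathcal C(\|f\|_*)$. The affine functions touching $g$ and $h$ from below at the $x_j$ are feasible for the linear program. This proves the lower bound.

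Conversely, an optimal solution of the program gives the interpolant $\max_jL_j-\max_jL_j'$. Apply Theorem 4 and Lemma 7. ∎

#### 3.3.3 Proof of Theorem 6

The first inequality follows from Proposition 1.

For the second, divide $X$ into $n^2$ equal squares. Given $g\in\mathcal C(Q)$, let $g_n$ be the maximum of affine functions of norm at most $Q$ that touch $g$ from below at the centers. Then $0\le g-g_n\le Q/n$, and $\|g_n\|_*\le CQ\log^2n$ by Theorem 4. Doing the same for $h\in\mathcal C(Q)$ gives $\|(g-h)-(g_n-h_n)\|_\infty\le Q/n$. ∎

## 4 Concluding remarks

The definition of the flow-induced space involves three parameters, $p$, $m$ and $D$. As a set, the space is independent of the first two. As soon as there are two inputs, it depends on every increment of the third. Unlimited depth and unlimited numbers of neurons do not compensate for one missing channel.

In the plane, the norm at the end of this hierarchy has an elementary description up to a factor $\log^2n$. We have not determined whether any logarithm is necessary. The proof does not extend to $d\ge3$, where the hitting time of the walk exceeds its diffusive time scale by a power.

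Two questions about fixed width also remain. Theorem 2 gives no rate for the divergence in Proposition 3, and it does not decide whether $\mathcal D^D$ is itself closed under addition.
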